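# Bounded Finite Tell-Tales and the Exact Cost of Decidable Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukouchi used $n$-bounded finite tell-tales to characterize the indexed families of recursive languages that are identifiable with at most $n$ mind changes, assuming that equivalence of indices is decidable. We determine the cost of this assumption for every recursive ordinal bound $\alpha$. A class is identifiable from positive data with bound $\alpha$, with respect to some enumeration of itself, if and only if some enumeration of it satisfies Mukouchi's condition with the same bound. This holds for uniformly recursive enumerations, where equivalence can also be made decidable, and for uniformly r.e. ones, where it can be made r.e. For recursive families and finite $n\ge1$, the optimal bound rises to $2n-1$ if the new enumeration must be selected from the given indices. It is $n+1$ if the machine may guess recursive languages outside the class and the class may be extended over a larger universal set. We also find the optimal transfinite bounds. For recursive families and complete data, there is no loss in any of the three settings.

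## 1. Introduction

In inductive inference, a machine reads examples of an unknown language and issues guesses about it. Gold's criterion [6] asks that the guesses converge to a correct one. Angluin [2] characterized the indexed families of recursive languages that can be identified in this way from positive data, and de Jongh and Kanazawa [4] treated families of r.e. languages. The work of a machine can be measured by its number of mind changes [3]. Freivalds and Smith [5] extended this measure to constructive ordinals, and Ambainis, Jain and Sharma [1] applied the extension to language classes.

Mukouchi [13] proved that an indexed family is identifiable with at most $n$ mind changes if and only if its $n$-bounded finite tell-tales are recurrently constructible. His theorem assumes that one can decide whether two indices denote the same language.

The closest later work is by Lange and Zeugmann [11] (see also [14]). They characterized identification of recursive families with finitely bounded mind changes, with respect to a suitably chosen enumeration, without that assumption. Their condition is a different one, using finite sets together with an auxiliary computable relation on indices. They also showed that the number of mind changes depends on the enumeration, a subject pursued by Lange [10]. Thus duplicates cannot simply be removed from a family without regard to the bound. Luo and Schulte [12] characterized ordinal bounds topologically, for learners that need not be computable. The role of the hypothesis space, including one-to-one spaces, is studied further in [8, 9].

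In this paper we show that Mukouchi's own condition characterizes identification in a suitably chosen enumeration, for all recursive ordinals and even for r.e. languages. For recursive families, that enumeration can always be given decidable equivalence with no additional mind change. We then find the exact cost in the other two standard settings.

The table gives the results for recursive families and a bound $\alpha\ge1$. Each entry is a bound for which Mukouchi's condition can always be attained together with decidable equivalence. The two entries that can exceed $\alpha$ are optimal.

| The machine uses | The new family is | Positive data | Complete data |
|---|---|---|---|
| some enumeration of the class | an enumeration of the class | $\alpha$ | $\alpha$ |
| the given enumeration | selected from the given indices | $\theta(\alpha)$ | $\alpha$ |
| any recursive family | an enumeration of a superclass | $1+\alpha$ | $\alpha$ |

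Here $\theta(n)=2n-1$ for finite $n\ge1$, and $\theta(\lambda+n)=\lambda+2n$ for a limit ordinal $\lambda$. For the entry $1+\alpha$, the superclass may use new symbols.

Section 2 fixes the definitions and recalls Mukouchi's theorem. Section 3 treats positive data, and its main results are Theorems 3.4, 3.7 and 3.11. Section 4 treats complete data. Lemmas 3.1 and 3.2 recast ideas of [11, 12, 13] in the form we need, and we claim no novelty for the method used in them. The device of redirecting an index to another set goes back to Friedberg [7].

## 2. Preliminaries

The universal set is $U=N=\{0,1,\dots\}$, and a *language* is a subset of $U$. Finite sets are always given explicitly, and classes of languages are nonempty. We write $L|s$ for $L\cap\{0,\dots,s-1\}$, and $K$ for the halting set.

**Definition 2.1.** A sequence $\Gamma=L_0,L_1,\dots$ is an *r.e. family* if the relation $w\in L_i$ is r.e., and a *recursive family* if this relation is decidable. The family *enumerates* the class $\{L_i\mid i\in N\}$. Its *equivalence* is the relation $L_i=L_j$. A *subenumeration* of $\Gamma$ is a family $L_{q(0)},L_{q(1)},\dots$ that enumerates the same class, where $q$ is total and computable.

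In a recursive family the relation $L_i\ne L_j$ is r.e. Hence the equivalence is decidable as soon as it is r.e.

The letter $\alpha$ always denotes a recursive ordinal. Procedures receive the ordinals $\le\alpha$ as elements of a recursive well-ordering of type $\alpha+1$, and each definition involving $\alpha$ asks that some such ordering will do. Theorems 3.4 and 4.3 also hold for each fixed ordering, because their proofs never change it.

**Definition 2.2.** A *positive presentation* of $L$ is an infinite sequence that lists exactly the elements of $L$, possibly with pauses. A *complete presentation* lists all elements of $U$, each labeled by whether it belongs to $L$.

**Definition 2.3.** An *$\alpha$-bounded inference machine* is an effective procedure that reads data and occasionally outputs a pair $(g,\beta)$. Here $g$ is a *guess* and $\beta\le\alpha$ is a *counter*, and the counters strictly decrease along every run.

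Let $H=H_0,H_1,\dots$ be an r.e. family. A class $\mathcal L$ is *$EX\text{-}TXT_\alpha$ identifiable with respect to $H$* if some such machine, on every positive presentation of every $L\in\mathcal L$, has a last guess $g$ with $H_g=L$. With complete presentations we write $EX\text{-}INF_\alpha$. A family is called identifiable, without qualification, if its class is identifiable with respect to that family.

For finite $\alpha=n$, the counters just say that there are at most $n+1$ guesses.

**Definition 2.4.** An $FT_\alpha$ ($\alpha$-bounded finite tell-tale) of $\Gamma=L_0,L_1,\dots$ is *recurrently constructible* if there is a partial computable finite-set-valued function $F(\beta,i)$, for $\beta\le\alpha$, such that

- (F1) $F(\alpha,i)$ is defined for every $i$;
- (F2) $F(\beta,i)\subseteq L_i$ whenever it is defined;
- (F3) if $F(\beta,i)$ is defined and $F(\beta,i)\subseteq L_j\ne L_i$, then $F(\gamma,j)$ is defined for some $\gamma<\beta$.

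For brevity we then say that $\Gamma$ *has a constructible $FT_\alpha$*.

For finite $\alpha$ this is Mukouchi's definition, with the computations understood uniformly as in his proofs. He asks for $\gamma=\beta-1$ in (F3). This makes no difference, since we may replace $F(\beta,i)$ by the first value $F(\gamma,i)$ with $\gamma\le\beta$ that is found.

**Theorem 2.1 (Mukouchi [13]).** *Let $n$ be finite. A recursive family with decidable equivalence is $EX\text{-}TXT_n$ identifiable if and only if it has a constructible $FT_n$.*

Finally, put $\theta(0)=0$ and define $\theta(\alpha)$ for $\alpha\ge1$ as in Section 1. For $\alpha\ge1$ we have
$$\theta(\alpha)=\sup\bigl(\{1\}\cup\{\theta(\delta)+2\mid 1\le\delta<\alpha\}\bigr).\tag{1}$$

## 3. Tell-Tales for Positive Data

We first replace machines by a static object.

**Definition 3.1.** Let $H$ be an r.e. family. Consider a computable sequence of triples $(D_t,h_t,r_t)$, $t\in N$, where $D_t$ is a finite set, $h_t$ is an index and $r_t\le\alpha$ is the *rank*. Put $A_t=H_{h_t}$, and say that $t$ *applies to* $L$ if $D_t\subseteq L$.

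The sequence is an *$\alpha$-ranking of $\mathcal L$ in $H$* if, for every $L\in\mathcal L$, some $t$ applies to $L$, and $A_t=L$ for every $t$ of least rank among those that apply to $L$. Such a $t$ is *final for $L$*, and its rank is denoted by $\rho(L)$. A triple is *final* if it is final for some $L\in\mathcal L$.

Any nonempty r.e. set of triples can be listed as a computable sequence. Keeping only the triples with $D_t\subseteq A_t$ is effective and loses no final triple. So we always assume that $t$ applies to $A_t$.

Two facts will be used repeatedly, for $L,L'\in\mathcal L$.

- (R1) If $t$ applies to $L$ and $r_t\le\rho(L)$, then $t$ is final for $L$.
- (R2) If $L\subsetneq L'$, then $\rho(L')<\rho(L)$.

The first is immediate. For the second, a triple that is final for $L$ applies to $L'$ but is not final for $L'$.

**Lemma 3.1.** *A class $\mathcal L$ is $EX\text{-}TXT_\alpha$ identifiable with respect to an r.e. family $H$ if and only if it has an $\alpha$-ranking in $H$.*

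*Proof.* Let $M$ identify $\mathcal L$. Take all triples $(D,g,\beta)$ such that $M$ outputs $(g,\beta)$ after reading some finite sequence whose set of data is $D$. Let $L\in\mathcal L$. Clearly some triple applies to $L$.

Let $(D,g,\beta)$ be one of least rank, arising from the sequence $\psi$. Extend $\psi$ to a presentation of $L$. Any output after $(g,\beta)$ would give a triple of smaller rank that applies to $L$. Hence $g$ is the last guess, and $H_g=L$.

Conversely, suppose a ranking is given. After reading $s$ data, look for a $t\le s$ such that $D_t$ is contained in the data and $r_t$ is below all counters output so far. If there is one, output $(h_t,r_t)$. On a presentation of $L\in\mathcal L$, the counter eventually reaches $\rho(L)$ and goes no lower. The last guess therefore comes from a triple that is final for $L$. ∎

**Lemma 3.2.** *Let $\Gamma$ be an r.e. family. If $\Gamma$ has a constructible $FT_\alpha$, then it is $EX\text{-}TXT_\alpha$ identifiable. The converse holds if the equivalence of $\Gamma$ is r.e.*

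*Proof.* Given $F$, take the triples $(F(\beta,i),i,\beta)$. By (F1) and (F2), one of them applies to each $L_j$. By (F3) and (F2), a triple that applies to $L_j$ and has $L_i\neq L_j$ is not of least rank. So the triples form a ranking, and Lemma 3.1 gives a machine.

For the converse, take an $\alpha$-ranking in $\Gamma$. To compute $F(\beta,i)$, search for a $t$ with $r_t\le\beta$ and $A_t=L_i$, and output $D_t$. Conditions (F1) and (F2) are clear. If $D_t\subseteq L_j\ne L_i$, then $t$ is not final for $L_j$. Hence $\rho(L_j)<r_t\le\beta$, and $F(\rho(L_j),j)$ is defined. ∎

The next lemma produces an r.e. equivalence without changing any rank. From now on, $u\prec v$ means that $(r_u,u)$ is lexicographically smaller than $(r_v,v)$. This is a decidable well-ordering of the triples.

**Lemma 3.3.** *Let $H$ be an r.e. family that enumerates $\mathcal L$, and let $(D_t,h_t,r_t)$ be an $\alpha$-ranking of $\mathcal L$ in $H$. Then there is an r.e. family $B$ that enumerates $\mathcal L$, has r.e. equivalence, and satisfies $B_t=A_t$ for every final $t$. In particular, the triples $(D_t,t,r_t)$ form an $\alpha$-ranking of $\mathcal L$ in $B$.*

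*Proof.* Let
$$Z=\{v\mid\text{some }u\prec v\text{ applies to }A_v\}.$$
This set is r.e. For $L\in\mathcal L$, let $w(L)$ be the $\prec$-least triple that applies to $L$. It is final, so $A_{w(L)}=L$ and $w(L)\notin Z$. Conversely, if $v\notin Z$, then $v=w(A_v)$. Thus each $L\in\mathcal L$ equals $A_v$ for exactly one $v\notin Z$.

Let $Z_s$ and $A_{v,s}$ be increasing computable finite approximations to $Z$ and $A_v$, with $Z_0=\emptyset$. Put
$$C_v=\bigcup\{A_{v,s}\mid v\notin Z_s\}.$$
These sets are uniformly r.e. If $v\notin Z$, then $C_v=A_v$. If $v\in Z$, then $C_v$ is a finite subset of $A_v$ that can be computed from $v$.

For $v\in Z$, search for a pair $(u,s)$ such that
$$u\prec v,\qquad D_u\subseteq A_{v,s},\qquad u\notin Z_s,\qquad C_v\subseteq A_{u,s},$$
and put $p(v)=u$ for the first pair found. The search ends, since $u=w(A_v)$ qualifies for large $s$. So $p$ is partial computable with domain $Z$. The last two conditions give $C_v\subseteq C_{p(v)}$.

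The chain $v,p(v),p(p(v)),\dots$ descends in $\prec$, so it ends in some $e(v)\notin Z$. Let $B_v$ be the union of the sets $C_u$ along this chain. Then $B$ is an r.e. family, and
$$B_v=C_{e(v)}=A_{e(v)}.$$
Hence $B$ enumerates $\mathcal L$. Moreover, $B_v=B_{v'}$ holds if and only if $e(v)=e(v')$, that is, if and only if the two chains meet. This is an r.e. condition.

Finally, let $v\in Z$ be final. Then $p(v)$ applies to $A_v$ and has rank at most $r_v$. By (R1), $p(v)$ is final for the same language. Following the chain, we get $B_v=A_v$ for every final $v$. ∎

These lemmas give our first main result.

**Theorem 3.4.** *For every class $\mathcal L$ and every recursive ordinal $\alpha$, the following are equivalent.*

1. *$\mathcal L$ is $EX\text{-}TXT_\alpha$ identifiable with respect to some r.e. family that enumerates $\mathcal L$.*
2. *Some r.e. family that enumerates $\mathcal L$ has a constructible $FT_\alpha$.*
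3. *Some r.e. family that enumerates $\mathcal L$ has r.e. equivalence and a constructible $FT_\alpha$.*

*The three statements are also equivalent with "recursive family" in place of "r.e. family". In that case the equivalence in (3) is decidable, and the family can be taken one-to-one if $\mathcal L$ is infinite.*

*Proof.* In both versions, (3) implies (2) trivially, and (2) implies (1) by Lemma 3.2. For r.e. families, (1) implies (3) by Lemmas 3.1, 3.3 and 3.2.

Now assume (1) with a recursive family $H$, and take a ranking in $H$. Code each language $L$ by
$$\widehat L=\{2w\mid w\in L\}\cup\{2w+1\mid w\notin L\}.$$
Replacing each $D_t$ by $\{2w\mid w\in D_t\}$ gives a ranking of the coded class in the r.e. family $\widehat H_0,\widehat H_1,\dots$. Apply Lemma 3.3 to this ranking.

Every member of the resulting family is the code of a language $B_t\in\mathcal L$. Since the codes are uniformly r.e., $B$ is a recursive family. Its equivalence is r.e. and hence decidable. The original sets $D_t$ give a ranking $(D_t,t,r_t)$ of $\mathcal L$ in $B$.

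If $\mathcal L$ is infinite, keep only the least index of each language and translate the ranking accordingly. Lemmas 3.1 and 3.2 now give (3). ∎

The following examples show that the change of enumeration is necessary, and that r.e. equivalence is the most one can ask of r.e. families in (3).

**Example 3.1.** Let $L_j$ consist of $0$, together with $\langle j,s\rangle+1$ if the $j$-th program halts on $j$ in exactly $s$ steps. This recursive family is $EX\text{-}TXT_1$ identifiable: guess a fixed index of $\{0\}$, and change to $j$ on seeing $\langle j,s\rangle+1$.

It has no constructible $FT_\alpha$ for any $\alpha$. Suppose $F$ were one, and consider the ordinals $\beta$ such that $F(\beta,j)$ is defined and contained in $\{0\}$ for some $j\in K$.

If there is no such $\beta$, then $j\notin K$ if and only if $F(\alpha,j)\subseteq\{0\}$. Otherwise let $\beta_0$ be the least one. By (F3) and minimality, $j\notin K$ if and only if $F(\gamma,j)$ is defined and contained in $\{0\}$ for some $\gamma<\beta_0$. In both cases the complement of $K$ is r.e., a contradiction.

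**Example 3.2.** We use a standard family from the theory of numberings. Let $L_{2x}=\{2x\}$ and $L_{2x+1}=\{2x+1\}$ if $x\notin K$. Let both be $\{2x,2x+1\}$ if $x\in K$. This r.e. family is identified without mind changes by guessing the first datum.

In any r.e. family $G$ enumerating the same class, $x\notin K$ holds if and only if there are $i,j$ with $2x\in G_i$, $2x+1\in G_j$ and $G_i\ne G_j$. So $G$ cannot have decidable equivalence.

The indices built in Lemma 3.3 need not be translatable into the given ones. We now ask what happens when only the given indices may be used.

**Lemma 3.5.** *Let $\Gamma$ be an $EX\text{-}TXT_\alpha$ identifiable recursive family. Then some subenumeration of $\Gamma$ has decidable equivalence and a constructible $FT_{\theta(\alpha)}$.*

*Proof.* Take an $\alpha$-ranking in $\Gamma$. Call $t$ *ready* at stage $s$ if $t<s$ and $D_t\subseteq\{0,\dots,s-1\}$.

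We enumerate a set $Q$ of triples. At stage $s$, go through the ready triples in $\prec$-increasing order. Put $t$ into $Q$ if every $u$ already in $Q$ satisfies both of the following:

- (Q1) $A_u|s\ne A_t|s$;
- (Q2) if $u$ applies to $A_t$, then $r_t<r_u$.

Let $Q_s$ be the part of $Q$ present after stage $s$. The sets $A_u|s$ for $u\in Q_s$ are pairwise different. Say that $u\in Q_s$ *represents* $t$ at stage $s$ if $t$ is ready and $A_u|s=A_t|s$. Such a $u$ is unique. Since both triples are ready, $u$ applies to $A_t$ and $t$ applies to $A_u$.

*Claim.* A final triple $t$ has a representative at every stage at which it is ready. Either this representative is always the same, or at some stage it has rank at most $r_t$.

To see this, consider the turn of $t$ at stage $s$. Either $t$ enters $Q$, or some $u$ violates (Q1), or some $u$ violates (Q2). In the last case $A_u=A_t$ by (R1). So in every case $t$ has a representative at the end of its turn.

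If this representative entered $Q$ at stage $s$, it has rank at most $r_t$, by the order of the turns. Otherwise it lies in $Q_{s-1}$, and it also represented $t$ at stage $s-1$, provided $t$ was ready then. This proves the claim.

In the first alternative of the claim, the representative $u$ agrees with $A_t$ below every $s$, so $A_u=A_t$. In the second, a representative of rank at most $r_t$ has $A_u=A_t$ by (R1). Hence the languages $A_u$, $u\in Q$, are pairwise different and exhaust the class. A computable listing of $Q$, with repetitions allowed, gives a subenumeration $\Gamma'$ with decidable equivalence. We use $u$ as a name for its index in $\Gamma'$.

Whenever $u$ represents $t$ at some stage, form the *new triple*
$$(D_t,u,\theta(r_t))\quad\text{if }r_t=0\text{ or }r_u\le r_t,\qquad\quad(D_t,u,\theta(r_t)+1)\quad\text{otherwise.}$$
The second case occurs only for $1\le r_t<\alpha$. The new ranks can be coded by the pairs $(r,0)$ for $r\le\alpha$ and $(r,1)$ for $1\le r<\alpha$. Ordered lexicographically, these form a recursive well-ordering of type $\theta(\alpha)+1$. A smaller old rank always gives a smaller new rank.

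Let $L$ be in the class. By the claim, every triple that is final for $L$ gives a new triple that applies to $L$. So any new triple of least rank that applies to $L$ comes from some $t$ that is final for $L$, represented by some $u$. We check that $A_u=L$.

- If $r_t=0$, then $t$ applies to $A_u$ with rank $0$. So $t$ is final for $A_u$, and $A_u=A_t=L$.
- If $r_u\le r_t$, then $A_u=L$ by (R1).
- Otherwise the new rank is $\theta(r_t)+1$. By its minimality, $t$ never has a representative of rank at most $r_t$. By the claim, $u$ always represents $t$, and $A_u=L$.

Thus the new triples form a $\theta(\alpha)$-ranking in $\Gamma'$. Lemmas 3.1 and 3.2 complete the proof. ∎

Our two lower bounds are diagonal constructions with common conventions. We split $U$ into infinite, uniformly decidable columns, one for each opponent in an effective list. All languages and all sets $D_t$ built for an opponent are nonempty subsets of its column. So different columns do not interfere in a ranking, and we describe only one.

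All searches are dovetailed, and indices are numbered in order of creation. Each column has infinitely many *private* symbols. A private symbol added to a language at stage $s$ is chosen unused and larger than $s$, so that membership remains decidable.

We also need a tree. Let $T$ be the set of finite strictly decreasing sequences of ordinals below $\alpha$, with root $\varepsilon$. Let $r(\sigma)$ be the last entry of $\sigma$, with $r(\varepsilon)=\alpha$. Let $S_\sigma$ be the set of prefixes of $\sigma$, including $\varepsilon$ and $\sigma$.

We use an ordering of type $\alpha+1$ in which successors are recognizable and the successor and predecessor operations are computable. A suitable initial segment of the lexicographic product $W\times\omega$, for a long enough recursive well-ordering $W$, has these properties.

**Lemma 3.6.** *For every $\alpha\ge1$ there is an $EX\text{-}TXT_\alpha$ identifiable recursive family $\Gamma$ such that no subenumeration of $\Gamma$ has a constructible $FT_\beta$ with $\beta<\theta(\alpha)$.*

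*Proof.* An opponent consists of a partial computable function $q$, a partial computable finite-set-valued function $F$, and an r.e. relation $\lhd$. These are meant to be a subenumeration, its tell-tales and the ordering of their levels. The column of the opponent contains a copy of $T$.

Call $\sigma$ *inner* if $\sigma\ne\varepsilon$ and $r(\sigma)\ge1$. Say that an index $i$ of $\Gamma$ *gets level* $\gamma$ if $F(\gamma,k)$ is defined for some $k$ with $q(k)=i$. This is an r.e. event. We build $\Gamma$, a ranking, and labels $\ell(\sigma)$ by three rules.

(a) For each $\sigma$ with $r(\sigma)=0$, create an index $h_\sigma$ for $S_\sigma$ and the triple $(\{\sigma\},h_\sigma,0)$. For each inner $\sigma$, create an index $i_\sigma$, for the time being for $S_\sigma$, and the triple $(\{\sigma\},i_\sigma,r(\sigma)+1)$.

(b) For each $\sigma$ with $r(\sigma)\ge1$, wait until both of the following hold:

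- if $\sigma$ is inner, then $i_\sigma$ has appeared in the range of $q$;
- if $r(\sigma)=\delta+1$, then $h_{\sigma\delta}$ has been created.

Then create an index $h_\sigma$ for $S_\sigma$ and the triple $(\{\sigma\},h_\sigma,r(\sigma))$.

(c) Let $\ell(\varepsilon)$ be the first level that $h_\varepsilon$ is seen to get. Once $\ell(\sigma)$ is defined, treat each child $\tau$ of $\sigma$ as follows.

- If $r(\tau)=0$, wait until $h_\tau$ gets a level $\gamma\lhd\ell(\sigma)$, and put $\ell(\tau)=\gamma$.
- If $\tau$ is inner, wait until $h_\tau$ exists and $i_\tau$ gets a level $\gamma\lhd\ell(\sigma)$, witnessed by $F(\gamma,k)$. Add a private symbol $x_\tau\notin F(\gamma,k)$ to the language of $i_\tau$, and create the triple $(\{x_\tau\},i_\tau,0)$. Then wait until $h_\tau$ gets a level $\gamma'\lhd\gamma$, and put $\ell(\tau)=\gamma'$.

*The triples form an $\alpha$-ranking, whatever the opponent does.* The only triple of rank $0$ that applies to a language $S_\tau\cup\{x_\tau\}$ is its own, since no prefix of an inner $\tau$ ends in $0$.

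For the other languages, let $c(\sigma)$ be the least rank of a triple with set $\{\sigma\}$. It is $r(\sigma)$ if $h_\sigma$ is ever created, and $r(\sigma)+1$ otherwise. The one exception is that $c(\varepsilon)$ is undefined if $h_\varepsilon$ is never created, and then $S_\varepsilon$ is not in the class. The triple attaining $c(\sigma)$ has a correct index for $S_\sigma$, because $i_\sigma$ is altered only after $h_\sigma$ exists.

If $\tau$ is a child of $\sigma$ and $c(\sigma)$ is defined, then
$$c(\tau)\le r(\tau)+1\le r(\sigma)\le c(\sigma).$$
Equality throughout would mean that $r(\sigma)=r(\tau)+1$ and that $h_\sigma$ exists while $h_\tau$ does not. Rule (b) excludes this. So $c$ strictly decreases along branches. The triple of least rank that applies to $S_\sigma$ is therefore the one attaining $c(\sigma)$. By Lemma 3.1, $\Gamma$ is $EX\text{-}TXT_\alpha$ identifiable.

*The lower bound.* Suppose that $q$ gives a subenumeration and $F$ is a constructible $FT_\beta$ of it, with levels ordered by $\lhd$. Consider the column of this opponent.

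Every $h_\sigma$ is created, by induction on $r(\sigma)$. Indeed, the second condition in (b) is eventually met by the induction hypothesis. If $\sigma$ were inner and $h_\sigma$ never created, then $i_\sigma$ would be the only index of $S_\sigma$. It would then appear in the range of $q$, and the first condition would be met as well.

Every $\ell(\sigma)$ is defined, by induction along $T$. The index $h_\varepsilon$ is the only index of $S_\varepsilon$, so it is in the range of $q$ and gets a level by (F1). Now let $\tau$ be a child of a labeled node $\sigma$. The value of $F$ witnessing $\ell(\sigma)$ is a subset of $S_\sigma$.

- If $r(\tau)=0$, then $h_\tau$ is the only index of $S_\tau$, so it is in the range of $q$. Since $S_\tau\supsetneq S_\sigma$, it gets a level below $\ell(\sigma)$ by (F3).
- If $\tau$ is inner, then $i_\tau$ is in the range of $q$ by (b), and its language properly contains $S_\sigma$. By (F3) it gets a level $\gamma<\ell(\sigma)$, so $x_\tau$ is added. The witnessing set $F(\gamma,k)$ omits $x_\tau$, so it lies in $S_\tau$ by (F2). Now $h_\tau$ is the only index of $S_\tau$, and $S_\tau$ differs from the language of $i_\tau$. So $h_\tau$ is in the range of $q$ and gets a level below $\gamma$ by (F3).

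Reading the labels as ordinals, we have $\ell(\sigma)\ge\ell(\tau)+1$ for every child $\tau$, and $\ell(\sigma)\ge\ell(\tau)+2$ for every inner child. By (1) and induction on $r(\sigma)$, it follows that $\ell(\sigma)\ge\theta(r(\sigma))$. Hence $\beta\ge\ell(\varepsilon)\ge\theta(\alpha)$. ∎

Lemmas 3.5 and 3.6 together give the following.

**Theorem 3.7.** *Let $\alpha\ge1$. Every $EX\text{-}TXT_\alpha$ identifiable recursive family has a subenumeration with decidable equivalence and a constructible $FT_{\theta(\alpha)}$. The ordinal $\theta(\alpha)$ cannot be lowered, even if decidable equivalence is not required.*

For finite bounds, this can be stated without mentioning tell-tales.

**Corollary 3.8.** *Let $n\ge1$. Every $EX\text{-}TXT_n$ identifiable recursive family is identifiable with at most $2n-1$ mind changes by a machine whose set of possible guesses contains only one index of each language. For some such family, $2n-2$ mind changes are not enough for any machine of this kind.*

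*Proof.* The ranking built in Lemma 3.5 uses only the indices $h_u$ with $u\in Q$, which denote pairwise different languages. This gives the upper bound.

Conversely, the possible guesses of a machine of this kind form an r.e. set. Listing it gives a subenumeration with decidable equivalence, identifiable with the same bound. Lemmas 3.2 and 3.6 give the lower bound. ∎

Lastly, we let the machine guess languages outside the class. Let $U^+$ be $U$ together with a disjoint copy of $N$, whose elements we call *new symbols*.

**Lemma 3.9.** *Let $\mathcal L$ be $EX\text{-}TXT_\alpha$ identifiable with respect to some recursive family. Then $\mathcal L$ is contained in the class of a recursive family over $U^+$ that has decidable equivalence and a constructible $FT_{1+\alpha}$.*

*Proof.* Take an $\alpha$-ranking of $\mathcal L$ in the given family. Call $t$ *refuted* if some $u$ applies to $A_t$ and satisfies either $r_u<r_t$, or $r_u=r_t$ and $A_u\ne A_t$. This property is r.e. and depends only on $A_t$ and $r_t$. No final triple is refuted.

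Let $z_{t,s}$ be distinct new symbols. Put $B_t=A_t\cup\{z_{t,s}\}$ if $t$ is first seen to be refuted at stage $s$, and $B_t=A_t$ if $t$ is not refuted. Then $B$ is a recursive family whose class contains $\mathcal L$. Take the triples $(D_t,t,1+r_t)$ for all $t$, and $(\{z_{t,s}\},t,0)$ whenever $z_{t,s}\in B_t$.

If $t$ is refuted, exactly one triple of rank $0$ applies to $B_t$, and its index is $t$. If $t$ is not refuted, the triples of least rank that apply to $B_t$ come from those $u$ that apply to $A_t$ and have $r_u=r_t$. Each such $u$ has $A_u=A_t$. So $u$ is not refuted either, and $B_u=B_t$.

Thus $B$ is $EX\text{-}TXT_{1+\alpha}$ identifiable. Now apply the recursive version of Theorem 3.4 over $U^+$. ∎

**Lemma 3.10.** *Let $n\ge1$ be finite. There is a recursive family $\Gamma$ whose class is $EX\text{-}TXT_n$ identifiable with respect to some recursive family, but is not contained in the class of any recursive family over $U^+$ with a constructible $FT_n$.*

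*Proof.* An opponent consists of a partial decision procedure for a family $G$ and a partial computable function $F$ with levels $0,\dots,n$. Its column contains distinct elements $d,y_0,y_1,\dots$ besides the private symbols. Put $Y=\{d,y_0,y_1,\dots\}$ and $\gamma_0=n+1$.

Round $j=1,2,\dots$ runs as follows.

1. Create an index $c_j$. Search for $\gamma_j<\gamma_{j-1}$ and $k_j$ such that $F(\gamma_j,k_j)$ is defined and contained in $Y$. If the search never ends, the language of $c_j$ is $Y$.
2. If the search ends at stage $s$, the language of $c_j$ is $\{d,y_0,\dots,y_{s-1},x_j\}$, where $x_j$ is a private symbol.
3. Compute whether $y_s,\dots,y_{s+n+1}$ all belong to $G_{k_j}$. If they do, create indices for $Y_m=\{y_s,\dots,y_{s+m}\}$, $0\le m\le n$, and stop. If one does not, start the next round.

The family $\Gamma$ is recursive, since the membership of $y_m$ in the language of $c_j$ is settled by stage $m$.

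As hypotheses, use $\Gamma$ together with the set $Y$ of every column. Take the following triples:

- $\{d\}$, with an index of $Y$ and rank $1$;
- $\{x_j\}$, with index $c_j$ and rank $0$, for each $x_j$ that is used;
- $\{y_{s+m}\}$, with an index of $Y_m$ and rank $n-m$, if the sets $Y_m$ are created.

If the sets $Y_m$ are created, then $Y$ is not in the class, and no language of an index $c_j$ meets $Y_n$. Also, no $Y_m$ contains $d$ or a private symbol. It follows that for each language in the class, exactly one applicable triple has least rank, and its index is correct. So these triples form an $n$-ranking.

Now suppose that $G$ is a recursive family whose class contains that of $\Gamma$, and that $F$ is a constructible $FT_n$ of $G$. We claim that every search in the column of this opponent ends.

If the search in round $j$ did not end, then $Y=G_l$ for some $l$. For $j=1$, the value $F(n,l)$ would end the search. For $j>1$, the previous round showed that $F(\gamma_{j-1},k_{j-1})\subseteq G_l\ne G_{k_{j-1}}$. Then (F3) gives a value $F(\gamma,l)$ with $\gamma<\gamma_{j-1}$, which would end the search.

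Since the $\gamma_j$ decrease, some round $j$ creates the sets $Y_m$. The class of $G$ then contains the chain
$$Y_0\subsetneq\dots\subsetneq Y_n\subsetneq G_{k_j}$$
of $n+2$ languages. But $G$ has an $n$-ranking by Lemmas 3.2 and 3.1. This contradicts (R2). ∎

**Theorem 3.11.** *Let $\alpha\ge1$. Every class that is $EX\text{-}TXT_\alpha$ identifiable with respect to some recursive family is contained in the class of a recursive family over $U^+$ with decidable equivalence and a constructible $FT_{1+\alpha}$. The ordinal $1+\alpha$ cannot be lowered. For infinite $\alpha$, this containment is also sufficient for $EX\text{-}TXT_\alpha$ identifiability with respect to some recursive family.*

*Proof.* The first statement is Lemma 3.9, and its optimality for finite $\alpha$ is Lemma 3.10.

Let $\alpha$ be infinite, so that $1+\alpha=\alpha$. The class $\{S_\sigma\mid\sigma\in T\}$ has the $\alpha$-ranking that assigns to $\{\sigma\}$ an index of $S_\sigma$ and the rank $r(\sigma)$. In any ranking of any superclass, (R2) and induction give $\rho(S_\sigma)\ge r(\sigma)$. So no bound below $\alpha$ is possible.

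For sufficiency, apply Lemma 3.2 and intersect each hypothesis with $U$. ∎

## 4. Tell-Tales for Complete Data

In this section all families are recursive. We use the coding $\widehat L$ from the proof of Theorem 3.4. A complete presentation of $L$ amounts to a positive presentation of $\widehat L$. Likewise, a finite subset of $\widehat L$ amounts to a pair of finite sets, one inside $L$ and one outside it.

**Definition 4.1.** A family $L_0,L_1,\dots$ *has a constructible $PFT_\alpha$* if the family $\widehat L_0,\widehat L_1,\dots$ has a constructible $FT_\alpha$.

For finite $\alpha$ this is Mukouchi's condition on pairs of bounded finite tell-tales. In the proofs below, all languages are coded ones. They have a property that general languages lack: for coded $A,A'$ and even $m$,
$$A|m\subseteq A'\iff A|m=A'|m.\tag{2}$$
This property removes both losses found in Section 3.

**Lemma 4.1.** *Every $EX\text{-}INF_\alpha$ identifiable recursive family has a subenumeration with decidable equivalence and a constructible $PFT_\alpha$.*

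*Proof.* Take an $\alpha$-ranking of the coded family, and build $Q$ and the subenumeration as in Lemma 3.5. If $u$ enters $Q$ at stage $s(u)$, put $E_u=A_u|2s(u)$. Take the triples $(E_u,u,r_u)$ for $u\in Q$.

Suppose that $u,v\in Q$ are different and $E_u\subseteq A_v$. By (2), $A_u|s(u)=A_v|s(u)$. So $v\notin Q_{s(u)}$, and $v$ entered $Q$ after $u$. Since $D_u\subseteq E_u\subseteq A_v$, condition (Q2) gives $r_v<r_u$.

Thus the triple of $v$ is the only one of least rank that applies to $A_v$. We have an $\alpha$-ranking in the subenumeration, and Lemmas 3.1 and 3.2 apply. ∎

**Lemma 4.2.** *Every class that is $EX\text{-}INF_\alpha$ identifiable with respect to some recursive family is contained in the class of an $EX\text{-}INF_\alpha$ identifiable recursive family over $U$.*

*Proof.* Take an $\alpha$-ranking of the coded class. Choose a computable, strictly increasing sequence of even numbers $m_t$ with $D_t\subseteq\{0,\dots,m_t-1\}$. Put $E_t=A_t|m_t$, so that $D_t\subseteq E_t$.

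By recursion, call $t$ *kept* if $r_t<r_u$ for every kept $u<t$ with $E_u\subseteq A_t$. This is decidable. For kept $t$, let $p(t)$ be the least kept $v>t$ with $E_v\subseteq A_t$, if there is one.

If $v=p(t)$, then $A_v|m_v=A_t|m_v$ by (2). Hence $E_t\subseteq A_v$, and so $r_v<r_t$. The chain $t,p(t),p(p(t)),\dots$ therefore ends in some $e(t)$. Put $B_t=A_{e(t)}$.

To decide whether $x\in B_t$, follow the chain as long as the next term $v$ exists and has $m_v\le x$. This requires only bounded searches. If $t'$ is the last term reached, then all later terms of the chain agree with $A_{t'}$ at $x$. So the sets $B_t$, for kept $t$, form a recursive family of coded languages.

Each of these languages is $B_w=A_w$ for some kept $w$ with $p(w)$ undefined. A kept $u\ne w$ with $E_u\subseteq A_w$ must then satisfy $u<w$, and hence $r_w<r_u$. So the triples $(E_t,t,r_t)$, for kept $t$, form an $\alpha$-ranking of the class of $B$ in $B$.

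Finally, let $L$ be in the given coded class, and let $t$ be the numerically least triple that is final for $L$. Then $t$ is kept, since otherwise (R1) would give a smaller final triple. Also $p(t)$ is undefined, since it would apply to $L$ with rank below $\rho(L)$. Hence $B_t=L$. Decoding $B$ and using Lemma 3.1 completes the proof. ∎

**Theorem 4.3.** *Let $\alpha$ be a recursive ordinal.*

1. *A recursive family is $EX\text{-}INF_\alpha$ identifiable if and only if it has a subenumeration with decidable equivalence and a constructible $PFT_\alpha$.*
2. *A class is $EX\text{-}INF_\alpha$ identifiable with respect to some recursive family enumerating it if and only if some recursive family enumerating it has decidable equivalence and a constructible $PFT_\alpha$.*
3. *A class is $EX\text{-}INF_\alpha$ identifiable with respect to some recursive family if and only if it is contained in the class of a recursive family over $U$ with decidable equivalence and a constructible $PFT_\alpha$.*

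*Proof.* The "if" parts follow from Lemma 3.2, applied to the coded families. In (1), the guesses are translated by the function $q$ that defines the subenumeration.

The "only if" parts of (1) and (2) follow from Lemma 4.1. That of (3) follows from Lemma 4.2 and then Lemma 4.1. ∎

## 5. Concluding Remarks

The decidability assumption in Mukouchi's theorem cannot be dropped for a fixed enumeration, but it can always be arranged at no cost by enumerating the class again. His tell-tales therefore characterize class preserving identification for every recursive ordinal bound, and for positive data they do so even for r.e. families.

For recursive families, a loss arises only with positive data. In the worst case, $n\ge1$ mind changes become exactly $2n-1$ when the given indices must be kept, and exactly $n+1$ when hypotheses outside the class must be absorbed into it.

We have not determined the corresponding costs for r.e. families in these two settings. Nor have we determined the cost in Theorem 3.11 when no new symbols are allowed.
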